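# Exact orders of smoothness of solution sets of convex infinite programs

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask how smooth a convex function can be if its minimizers are the solutions of a given convex infinite program in a Hilbert space. Every finite order occurs as the exact answer. For each $k\ge1$ we construct a linear program with continuum many constraints, in a nonseparable Hilbert space, whose solution set is the set of minimizers of a convex $C^k$ function but cannot be described by countably many inequalities with quasi-convex $C^{k+1}$ functions. Such a set must be unbounded: every nonempty bounded solution set is the set of minimizers of a convex $C^\infty$ function. In the separable Hilbert space the same hierarchy appears when minimizing sequences must also be preserved. Moreover, for each $k$, some Lipschitz convex $C^k$ function on $\ell^2$ is at infinite uniform distance from all convex $C^{k+1}$ functions.

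**Keywords** Convex infinite programs · Solution sets · Minimizing sequences · Smooth convex functions · Semi-convex programs

**Mathematics Subject Classification** 90C25 · 90C34 · 90C48 · 46G05

## 1 Introduction

We study the solution set of the problem

$$
\begin{array}{lll}
\text{(P)}&\text{Minimize}& f(x)\\
&\text{subject to}& f_t(x)\le0,\quad t\in T,\\
&&x\in C.
\end{array}
$$

Here $C$ is a closed convex subset of a real Hilbert space $X$, the functions $f,f_t$ are convex and lower semicontinuous, and neither the size of $T$ nor the dimension of $X$ is restricted. The solution set $S$ is assumed to be nonempty. Our question is whether the whole system can be replaced by one smooth convex function $\varphi:X\to\mathbb R$, so that

$$S=\operatorname{argmin}\varphi=\{x\in X\mid\nabla\varphi(x)=0\}.\tag{1}$$

Mangasarian (1988) described the solution set of a convex program in terms of one known solution, and Burke and Ferris (1991) and Jeyakumar et al. (2004) extended his description. Son and Dinh (2008) treated (P) with an arbitrary index set. They characterized $S$ from a solution and a Lagrange multiplier, and from a minimizing sequence. They also considered semi-convex objectives. These characterizations retain all the constraints of the problem, whereas (1) eliminates them.

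The function $\varphi=\operatorname{dist}(\cdot,S)^2$ always satisfies (1) and has a Lipschitz gradient. Azagra and Ferrera (2002) proved that $\varphi$ can be taken of class $C^\infty$ in every separable Banach space. This fails in $c_0(\Gamma)$ for uncountable $\Gamma$, even for a singleton (Hájek 1998), but that obstruction comes from the space and is absent in Hilbert spaces.

There is a related approximation problem. Bounded convex bodies in $\ell^2$ can be approximated by smooth ones (Deville et al. 1996). Azagra (2013) and Azagra and Mudarra (2015, Problem 1.4) asked whether convex functions on a Hilbert space can be approximated, uniformly on the whole space, by convex functions of class $C^2$ or $C^\infty$. The classical obstructions to smoothing in $\ell^2$, due to Wells (1973) and to Nemirovskii and Semenov (1973), require uniform control of the second derivative. They do not distinguish between higher orders.

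We show that (1) has a different answer at every order $k\ge1$.

- Firstly, we construct a linear program in a Hilbert space of density continuum for which (1) holds with a convex $C^k$ function, but with no quasi-convex $C^{k+1}$ function. Even countably many quasi-convex $C^{k+1}$ inequalities in the same variables cannot describe its solution set (Theorem 4.1).
- Secondly, we construct a linear program in $\ell^2$ whose solutions and minimizing sequences are those of a convex $C^k$ function, but of no quasi-convex $C^{k+1}$ function (Theorem 4.2). The construction also shows that the approximation problem has a negative answer, and that no finite smoothness assumption on the given function repairs it (Corollary 4.1).
- Thirdly, we prove that (1) holds with a convex $C^\infty$ function whenever $S$ is bounded (Theorem 3.3).

Two ideas are borrowed. Moving along new coordinates in which a function is almost flat goes back to Wells (1973). Smoothing a locally finite maximum by an implicit equation, after giving a small advantage to its simpler terms, is a device of renorming theory (Deville et al. 1996; Bible and Smith 2016). The new ingredient is a system of constraints indexed by binary trees. It allows two small displacements to be merged into one at no cost, and its scaling fixes the order of smoothness.

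Section 2 collects the smoothing tools. In Sect. 3 we define the programs and construct smooth characterizations of their solution sets. In Sect. 4 we prove that these cannot be improved, even with quasi-convex or semi-convex functions.

## 2 Preliminaries

Derivatives are taken in the Fréchet sense. For $1\le k\le\infty$, let $C_b^k(X)$ denote the class of $C^k$ functions whose derivatives of each finite order at most $k$ are bounded on bounded sets. If $g_n\in C_b^k(X)$, then $\sum c_ng_n\in C_b^k(X)$ for sufficiently small $c_n>0$. It suffices to make the derivatives of $c_ng_n$ of orders $0,\dots,\min\{n,k\}$ smaller than $2^{-n}$ on the ball of radius $n$.

A function is *quasi-convex* if its sublevel sets are convex. A continuous quasi-convex function is weakly lower semicontinuous. A $C^1$ function $g$ is *semi-convex* on $X$, in the sense of Mifflin (1977), if $Dg(x)d\ge0$ implies $g(x+d)\ge g(x)$. Such a function is quasi-convex: at an interior maximum point on a segment, the derivative along the segment vanishes, so the endpoints are maximum points too.

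**Lemma 2.1** *Let $g$ be continuous and quasi-convex. If every point of a convex cone $K$ minimizes $g$, then $g(x+d)\le g(x)$ for all $x\in X$ and $d\in K$.*

*Proof* For $0<\varepsilon<1$ we have $g((1-\varepsilon)x+d)\le\max\{g(x),g(d/\varepsilon)\}=g(x)$. Let $\varepsilon\to0$. □

Throughout the paper,

$$\theta(t)=te^{1-1/t}\quad(t>0),\qquad\theta(t)=0\quad(t\le0).$$

This function is convex, nondecreasing and $C^\infty$. It satisfies $\theta(1)=1$, $\theta(t)\le e\max\{t,0\}$, and $\theta'(t)\ge\theta(t)$ for $t\le1$. On $(0,\infty)$, each derivative is $e^{-1/t}$ times a polynomial in $t$ and $1/t$. Hence

$$|\theta^{(l)}(t)|\le c(l,\varepsilon)\,\theta(t)^{1-\varepsilon},\qquad t\le1,\quad 0<\varepsilon<1.\tag{2}$$

Equip $\mathbb R^n$ with the maximum norm. For $a\in\mathbb R^n$, define $\mu(a)$ as the solution $r$ of

$$\sum_{i=1}^n\theta(a_i-r+1)=1.\tag{3}$$

**Lemma 2.2** *The function $\mu$ is well defined and has the following properties.*

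(i) *$\max a\le\mu(a)\le\max a+1$. Deleting entries $a_i\le\max a-1$ does not change $\mu(a)$, and $\mu(a)=a$ when $n=1$.*

(ii) *$\mu$ is convex, $C^\infty$, nondecreasing in each entry, and $1$-Lipschitz.*

(iii) *$\|D^m\mu(a)\|\le c(m,\varepsilon)n^\varepsilon$ for all $m\ge1$ and $\varepsilon>0$.*

*Proof* The sum in (3) is continuous in $r$ and strictly decreasing where it is positive. It is at least $1$ at $r=\max a$ and vanishes at $r=\max a+1$. Entries $a_i\le\max a-1$ contribute nothing when $r\ge\max a$. This proves (i).

At the solution, the numbers $t_i=a_i-r+1$ are at most $1$, so $\sum\theta'(t_i)\ge1$. By the implicit function theorem, $\mu$ is $C^\infty$, and its partial derivatives are nonnegative with sum $1$. Its epigraph is the convex set on which the sum in (3) is at most $1$. This proves (ii).

For (iii), inequality (2) and Hölder's inequality give $\sum_i|\theta^{(l)}(t_i)|\le c(l,\varepsilon)n^\varepsilon$. Let $a$ move along a line with velocity of norm at most $1$. Then $|t_i'|\le2$, and $t_i^{(l)}=-r^{(l)}$ for $l\ge2$. Differentiating (3) $m\ge2$ times expresses $r^{(m)}\sum\theta'(t_i)$ as a linear combination, with coefficients depending only on $m$, of the sums

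$$\sum_i\theta^{(l)}(t_i)\,t_i^{(m_1)}\cdots t_i^{(m_l)},\qquad l\ge2,\quad m_\nu\ge1,\quad m_1+\dots+m_l=m.$$

Since $\varepsilon$ is arbitrary, induction on $m$ gives $|r^{(m)}|\le c(m,\varepsilon)n^\varepsilon$. Polarization completes the proof. □

For $\gamma>0$ put $\mu_\gamma(a)=\gamma\mu(a/\gamma)$. We shall apply this operation to infinite families.

Let $(a_i)_{i\in I}$ be convex functions with finite supremum $a$. Call the family *$\gamma$-admissible* if, for each $x$, there are a neighborhood $U$ of $x$ and a finite set $I(x)$ such that

$$a_i\le a-\gamma\ \text{ on }U\qquad\text{for all }i\notin I(x).$$

By Lemma 2.2(i), the local formulas $F=\mu_\gamma((a_i)_{i\in I(x)})$ define a single function, denoted by $\mu_\gamma((a_i)_{i\in I})$. It is locally convex, hence convex, and

$$a\le F\le a+\gamma,\qquad |F(x)-F(x')|\le\sup_i|a_i(x)-a_i(x')|.\tag{4}$$

For the second inequality, use the index set $I(x)\cup I(x')$ at both points. If all $a_i$ are $C^k$, then so is $F$. If, on every bounded set, the numbers $|I(x)|$ are bounded and the derivatives of the $a_i$ of each positive order at most $k$ are bounded uniformly in $i$, then $F\in C_b^k(X)$.

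We also need the Landau–Kolmogorov inequality in the following form. Suppose that $g$ is $C^p$, with $|g|\le A$ and $\|D^pg\|\le B$ on the ball of radius $R+1$. Then

$$\|D^mg(x)\|\le c(p)\,h^{-m}(A+Bh^p),\qquad \|x\|\le R,\quad0\le m<p,\quad0<h\le1.\tag{5}$$

Indeed, for a unit vector $d$, the Taylor polynomial of degree $p-1$ of $t\mapsto g(x+thd)$ is bounded by $A+Bh^p$ on $[0,1]$. This bounds its coefficients, and polarization gives (5).

**Lemma 2.3** *Let $q:X\to[0,\infty)$ be continuous and sublinear. Suppose that $q\le F\le q+M$ for a convex $F\in C_b^k(X)$ and a constant $M$. Then there is a nonnegative convex $\varphi\in C_b^k(X)$ such that, for every sequence $(x_i)$,*

$$\varphi(x_i)\to0\iff q(x_i)\to0.$$

*In particular, $\varphi$ and $q$ have the same zeros.*

*Proof* Put $\varphi(x)=\sum_{n\ge1}c_n\theta(F(nx)-M)$, where the $c_n>0$ are so small that $\varphi\in C_b^k(X)$ and $\sum nc_n\le1$. For every $n$,

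$$c_n\theta(nq(x)-M)\le\varphi(x)\le e\,q(x).$$

The second inequality gives one implication. By the first, $\varphi(x_i)\to0$ implies $\limsup q(x_i)\le M/n$ for every $n$. □

## 3 Smooth convex characterizations of solution sets

Fix an integer $k\ge1$, and put

$$p=k+1,\qquad\beta_j=2^{-j/p}\quad(j\ge0).$$

Let $s$ range over the finite words in the letters $0,1$, including the empty word $\emptyset$, and let $|s|$ be the length of $s$. A *tree at $s$* is an object obtained by finitely many applications of these rules:

- $(s,n)$ is a tree at $s$ for each $n\in\mathbb N$. It is called a *leaf*.
- If $v_0$ is a tree at $s0$ and $v_1$ is a tree at $s1$, then $(v_0,v_1,n)$ is a tree at $s$ for each $n\in\mathbb N$.

Let $N_s$ be the set of trees at $s$, and let $N$ be the union of these disjoint countable sets. The *level* of $v\in N_s$ is $|v|=|s|$. The *subtrees* of $v$ are $v$ itself and, when $v=(v_0,v_1,n)$, the subtrees of $v_0$ and $v_1$. We write $u\preceq v$ if $u$ is a subtree of $v$. By induction, $v$ has at most $2^i$ subtrees of level $|v|+i$, and

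$$\sum_{u\preceq v,\ u\text{ a leaf}}2^{|v|-|u|}=1.\tag{6}$$

Put $\rho_v=\beta_{|v|}$ if $v$ is a leaf, and $\rho_v=\beta_{|v|}^{1/2}$ otherwise. In both cases $\rho_v\ge\beta_{|v|}$. On $Y=\ell^2(N)$, with unit vectors $e_v$, define

$$V_v(x)=\sum_{u\preceq v}2^{|v|-|u|}\frac{x_u}{\rho_u}.$$

Thus $V_v(x)=x_v/\rho_v$ for a leaf, while

$$V_v(x)=\frac{x_v}{\rho_v}+\frac{V_{v_0}(x)+V_{v_1}(x)}2\qquad\text{for }v=(v_0,v_1,n).\tag{7}$$

Let $q_s=\sup_{v\in N_s}V_v$ and $q=q_\emptyset$.

**Lemma 3.1** *We have $\|V_v\|\le3/\beta_{|v|}$ for every tree $v$. For every word $s$,*

$$q_s\ge0,\qquad q_s\ge\tfrac12(q_{s0}+q_{s1}).\tag{8}$$

*Proof* Let $j=|v|$. Since $p\ge2$, a leaf $u\preceq v$ of level $j+i$ contributes

$$4^{-i}\beta_{j+i}^{-2}\le2^{-i}\beta_j^{-2}$$

to $\|V_v\|^2$. By (6), the leaves contribute at most $\beta_j^{-2}$ in total. The other subtrees contribute at most

$$\sum_{i\ge0}2^i4^{-i}\beta_{j+i}^{-1}\le\beta_j^{-2}\sum_{i\ge0}2^{-i/2}\le4\beta_j^{-2}.$$

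This proves the norm bound. To obtain (8), let $n\to\infty$ in $v=(s,n)$ and in $v=(v_0,v_1,n)$. In both cases $x_v\to0$. □

Our first program has countably many constraints:

$$
\begin{array}{lll}
(\mathrm P_k)&\text{Minimize}&r\\
&\text{subject to}&V_v(x)\le r,\quad v\in N_\emptyset,\\
&&r\ge0,\quad x\in Y.
\end{array}
$$

For the second program, let $s_m$ be the word consisting of $m-1$ zeros followed by a one. Put

$$T=\prod_{m\ge1}N_{s_m},\qquad H=Y\oplus\ell^2(T).$$

The set $T$ has the cardinality of the continuum. For $t\in T$ define

$$L_t(x,y)=y_t+\sum_{m\ge1}2^{-m}V_{t(m)}(x).$$

These linear functionals have uniformly bounded norms by Lemma 3.1. Iterating (8) gives $q\ge\sum_m2^{-m}q_{s_m}$, so

$$L_t(x,y)\le y_t+q(x).\tag{9}$$

The second program is

$$
\begin{array}{lll}
(\mathrm Q_k)&\text{Minimize}&r\\
&\text{subject to}&V_v(x)\le r,\quad v\in N_\emptyset,\\
&&L_t(x,y)\le r,\quad t\in T,\\
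&&r\ge0,\quad(x,y)\in H.
\end{array}
$$

Both programs have value $0$ and a Slater point. Both have a Lagrange multiplier supported on the single constraint $r\ge0$. In particular, Theorem 3.1 of Son and Dinh (2008) applies to them.

From now on we eliminate $r$. The programs then consist in minimizing, respectively, the nonnegative Lipschitz sublinear functions

$$q(x)\qquad\text{and}\qquad\hat q(x,y)=\max\Big\{q(x),\ \sup_{t\in T}L_t(x,y)\Big\}.$$

Solutions and minimizing sequences will refer to these functions. By (8), the solution sets are the closed convex cones

$$K_k=\{x\in Y\mid V_v(x)\le0,\ \forall v\in N\},$$

$$S_k=\{(x,y)\in H\mid x\in K_k,\ L_t(x,y)\le0,\ \forall t\in T\}.$$

Keeping $r$ would not affect the results on solution sets. One would add $r^2$ to the functions constructed below, and restrict to $r=0$ in Sect. 4.

**Theorem 3.1** *There is a convex function $G\in C_b^k(Y)$ such that $q\le G\le q+10$.*

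*Proof* The function $q$ is $3$-Lipschitz. Its Moreau envelope $\min_z\{q(z)+\frac12\|x-z\|^2\}$ is convex, has a Lipschitz gradient (Moreau 1965), and lies between $q-9/2$ and $q$. Adding $9/2$ settles the case $k=1$. Assume now that $k\ge2$, so that $p\ge3$.

*Step 1: a finite recursion.* Put

$$\gamma_j=(j+1)^{-2},\qquad\tau_j=3\sum_{i\ge j}\gamma_i.$$

For $J\ge1$, let $Y_J$ consist of the vectors supported on trees of level less than $J$. On $Y_J$ define $G_s^J=\tau_J$ when $|s|=J$. For $|s|=j<J$, define

$$A_s^J=\tfrac12(G_{s0}^J+G_{s1}^J)+3\gamma_j,\qquad G_s^J=\mu_{\gamma_j}\big(A_s^J,(V_v)_{v\in N_s}\big).\tag{10}$$

Write $x_{[s]}$ for the restriction of $x$ to the trees at words beginning with $s$. We claim that $G_s^J$ is a well-defined convex $C^\infty$ function of $x_{[s]}$, and that

$$q_s\le G_s^J\le q_s+2\tau_j\quad\text{on }Y_J.\tag{11}$$

For $j=J$ this holds because $q_s=0$ on $Y_J$. Suppose that it holds at level $j+1$. By (7), and by (8) in the case of a leaf,

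$$V_v(x)\le x_v/\rho_v+A_s^J(x)-3\gamma_j,\qquad v\in N_s.$$

If $x_v\le\gamma_j\beta_j$, it follows that $V_v\le A_s^J-\gamma_j$ on the ball of radius $\gamma_j\beta_j$ about $x$. Hence the family in (10) is $\gamma_j$-admissible. Near a point of norm at most $R$, the number of entries needed is at most

$$1+R^2(\gamma_j\beta_j)^{-2}\le1+R^2J^42^J.\tag{12}$$

Finally, (4) and (8) give

$$q_s\le G_s^J\le q_s+2\tau_{j+1}+4\gamma_j\le q_s+2\tau_j.$$

This proves the claim.

*Step 2: derivatives of order at most $p$.* Fix $R$. We write $a\lesssim b$ if, for every $\varepsilon>0$, we have $a\le c\,2^{\varepsilon J}b$ with $c$ depending only on $k,R,\varepsilon$. We show by induction on $m$ that

$$\|D^mG_s^J(x)\|\lesssim\beta_{|s|}^{-m},\qquad1\le m\le p,\quad x\in Y_J,\quad\|x\|\le R.\tag{13}$$

The functions $G_{s0}^J$ and $G_{s1}^J$ depend on orthogonal groups of variables. If both are $3/\beta_{j+1}$-Lipschitz, where $j=|s|$, then $A_s^J$ has Lipschitz constant at most $3/(\sqrt2\,\beta_{j+1})\le3/\beta_j$. By Lemma 3.1 and (4), $G_s^J$ is also $3/\beta_j$-Lipschitz. Downward induction on $j$ proves (13) for $m=1$.

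Let $2\le m\le p$, and assume (13) for smaller orders. For vectors $h^1,\dots,h^m$, the Cauchy–Schwarz inequality applied to the first two factors gives

$$\prod_i\|h^i_{[s0]}\|+\prod_i\|h^i_{[s1]}\|\le\prod_i\|h^i\|.$$

Consequently,

$$\|D^mA_s^J\|\le\tfrac12\max\{\|D^mG_{s0}^J\|,\|D^mG_{s1}^J\|\}.\tag{14}$$

By (12) and Lemma 2.2(iii), the finite-dimensional functions $\mu_{\gamma_j}$ used locally in (10) satisfy $\|D^l\mu_{\gamma_j}\|\lesssim1$ for $1\le l\le p$. Differentiate (10) $m$ times. The term containing $D\mu_{\gamma_j}$ has norm at most $\|D^mA_s^J\|$, because $\|D\mu_{\gamma_j}\|\le1$ and the $V_v$ are linear. Every other term contains derivatives of the entries whose orders are less than $m$ and add up to $m$. Therefore

$$\|D^mG_s^J(x)\|\le\|D^mA_s^J(x)\|+E_J\beta_j^{-m},$$

where $E_J\lesssim1$ does not depend on $s$ or $x$.

Let $\alpha_j$ be the supremum of $\beta_j^m\|D^mG_s^J(x)\|$ over $|s|=j$ and $\|x\|\le R$. Then $\alpha_J=0$, and (14) yields

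$$\alpha_j\le2^{m/p-1}\alpha_{j+1}+E_J\le\alpha_{j+1}+E_J.$$

Here the restriction $m\le p$ is essential. Thus $\alpha_j\le JE_J\lesssim1$, which proves (13).

*Step 3: comparison of consecutive recursions.* Let $x\in Y_J$ and $|s|=J$. The entries defining $G_s^{J+1}(x)$ are $\tau_J$ and zeros, so $G_s^{J+1}(x)=\tau_J$ by Lemma 2.2(i). It follows that $G_\emptyset^{J+1}=G_\emptyset^J$ on $Y_J$.

Next, let $x,x+h\in Y_{J+1}$, where $h$ is supported on level $J$. For $|s|=j\le J$ and $v\in N_s$, both $|V_v(h)|$ and $|G_s^{J+1}(x+h)-G_s^{J+1}(x)|$ are at most

$$2^{-(J-j)/2}\beta_J^{-1}\|h_{[s]}\|.$$

For $j=J$ this follows from $\rho_v\ge\beta_J$ and (4). The downward induction step follows from (7), (10), (4) and

$$\tfrac12\big(\|h_{[s0]}\|+\|h_{[s1]}\|\big)\le2^{-1/2}\|h_{[s]}\|.$$

Let $\pi_J$ be the orthogonal projection onto $Y_J$, and put $G^J=G_\emptyset^J\circ\pi_J$. Since $p\ge3$, the two observations give

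$$|G^{J+1}(x)-G^J(x)|\le2^{-J(1/2-1/p)}\|x\|\le2^{-J/6}\|x\|.\tag{15}$$

*Step 4: passage to the limit.* Apply (5) to $G^{J+1}-G^J$ with $h=2^{-J/(6p)}$, using (13) and (15) on the ball of radius $R+1$. We obtain

$$\|D^m(G^{J+1}-G^J)(x)\|\lesssim2^{-J/(6p)},\qquad0\le m\le k,\quad\|x\|\le R.$$

These bounds are summable in $J$. Hence $G^J$ converges to a convex function $G\in C_b^k(Y)$. Since $q(\pi_Jx)\to q(x)$ and $2\tau_0=\pi^2<10$, the required inequalities follow from (11). □

**Theorem 3.2** *Each of the problems $(\mathrm P_k)$ and $(\mathrm Q_k)$ has the same solutions and the same minimizing sequences as the unconstrained minimization of a convex function of class $C_b^k$.*

*Proof* For $(\mathrm P_k)$, combine Theorem 3.1 and Lemma 2.3. For $(\mathrm Q_k)$, put

$$F(x,y)=\mu_1\big(G(x)+3,\ (L_t(x,y))_{t\in T}\big).$$

If $y_t\le1$, then (9) gives $L_t(x',y')\le G(x')+2$ whenever $(x',y')$ is within distance $1$ of $(x,y)$. At most $\|y\|^2$ indices have $y_t>1$. Thus the family is $1$-admissible, and $F$ is a convex function in $C_b^k(H)$. By (4), $\hat q\le F\le\hat q+14$. Lemma 2.3 applies again. □

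We close this section by showing that bounded solution sets admit characterizations of infinite order. The penalty on the size of supports in the proof follows an idea used for $c_0(\Gamma)$ by Bible and Smith (2016).

**Theorem 3.3** *Every nonempty bounded closed convex subset $S$ of a Hilbert space $X$ is the set of minimizers of a convex function in $C_b^\infty(X)$.*

*Proof* Write $X=\ell^2(\Gamma)$. Suppose that $S$ lies in the ball of radius $R_0$, and let $\delta_S^*$ be its support function. Let $U_n$ consist of the vectors with at most $n$ nonzero coordinates, all belonging to $\{i2^{-n}\mid i\in\mathbb Z,\ |i|\le4^n\}$. These sets increase and have dense union. Each $U_n$ is bounded in norm by some $M_n$.

Fix $n$, put $\eta_n=1/n$, and define

$$a_u(x)=\langle u,x\rangle-\delta_S^*(u)-3\eta_n|\operatorname{supp}u|,\qquad a=\sup_{u\in U_n}a_u.$$

We claim that the cardinality of

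$$I(x)=\{u\in U_n\mid a_u(x)>a(x)-2\eta_n\}$$

has a finite bound on each ball $\|x\|\le R$.

The sunflower lemma (Erdős and Rado 1960) states that any sufficiently large family of sets of a fixed finite size contains any prescribed number of sets whose pairwise intersections all coincide. The coordinates of vectors in $U_n$ take only finitely many values. Hence, if $|I(x)|$ exceeds a number depending only on $n$ and $L\ge2$, there are $u_1,\dots,u_L\in I(x)$ of the form

$$u_i=u_0+w_i,$$

where $u_0\in U_n$, the $w_i$ are nonzero, and $u_0,w_1,\dots,w_L$ have pairwise disjoint supports.

The average of $u_1,\dots,u_L$ is within $M_n/\sqrt L$ of $u_0$. The function $u\mapsto\langle u,x\rangle-\delta_S^*(u)$ is concave and $(R+R_0)$-Lipschitz. Therefore

$$a_{u_0}(x)\ge\min_{1\le i\le L}a_{u_i}(x)+3\eta_n-(R+R_0)M_n/\sqrt L.$$

If $(R+R_0)M_n/\sqrt L\le\eta_n$, the right-hand side exceeds $a(x)$, which is impossible. This proves the claim.

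The functions $a_u$ are affine and $M_n$-Lipschitz. By the claim, they form an $\eta_n$-admissible family, and $F_n=\mu_{\eta_n}((a_u)_{u\in U_n})$ is a convex function in $C_b^\infty(X)$. On $S$ we have $F_n\le\eta_n$.

If $x\notin S$, separation and continuity of $\delta_S^*$ give $u\in\bigcup U_n$ with $\langle u,x\rangle>\delta_S^*(u)$. Then $F_n(x)>\eta_n$ for large $n$. Thus $\sum c_n\theta(F_n-\eta_n)$ has the required properties for sufficiently small $c_n>0$. □

## 4 Quasi-convex and semi-convex programs

We now prove that the order $k$ in Theorem 3.2 is exact. The argument uses only quasi-convexity, so it also covers smooth semi-convex functions. Recall that $p=k+1$.

**Lemma 4.1** *Let $g:Y\to\mathbb R$ be quasi-convex and of class $C^p$, and suppose that every point of $K_k$ minimizes $g$. Then, for all $\lambda,\varepsilon>0$, every $x\in Y$ and every word $s$, there is $v\in N_s$ such that*

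$$g(x+\lambda\rho_ve_v)\le g(x)+\varepsilon2^{-|s|}.\tag{16}$$

*Proof* The cone $K_k$ contains the vectors

$$-e_v\quad(v\in N),\qquad \rho_ve_v-\rho_{v_0}e_{v_0}-\rho_{v_1}e_{v_1}\quad\big(v=(v_0,v_1,n)\big).\tag{17}$$

The first assertion holds because every $V_w$ has nonnegative coefficients. For the second, if $v\preceq w$, then also $v_0,v_1\preceq w$, and the value of $V_w$ on the vector is $2^{|w|-|v|}(1-\frac12-\frac12)=0$. If $v\not\preceq w$, the value is nonpositive. By Lemma 2.1, $g$ does not increase in any of the directions (17).

Fix $\lambda,\varepsilon>0$. Call a pair $(x,s)$ *bad* if no $v\in N_s$ satisfies (16). We claim that every bad pair $(x,s)$ gives a bad pair $(x',s')$ with

$$|s'|=|s|+1,\qquad\|x'-x\|\le\lambda\beta_{|s|+1}^{1/2}.\tag{18}$$

If $(x,s0)$ is bad, take this pair. Otherwise choose $v_0\in N_{s0}$ such that $x'=x+\lambda\rho_{v_0}e_{v_0}$ satisfies

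$$g(x')\le g(x)+\varepsilon2^{-|s|-1}.$$

Then $(x',s1)$ is bad. Indeed, if some $v_1\in N_{s1}$ satisfied (16) for this pair, then for $v=(v_0,v_1,1)$ the second direction in (17) would give

$$g(x+\lambda\rho_ve_v)\le g(x'+\lambda\rho_{v_1}e_{v_1})\le g(x)+\varepsilon2^{-|s|}.$$

This contradicts the badness of $(x,s)$ and proves the claim.

Suppose that a bad pair exists. Iterating (18), we obtain bad pairs $(x^j,\sigma_j)$ with $|\sigma_j|=j$ for all large $j$. Since $\sum\beta_j^{1/2}<\infty$, the sequence $(x^j)$ converges in norm. Put $b_j=\lambda\beta_j$ and

$$\omega_j=\sup\big\{\|D^pg(z)-D^pg(z')\|\ \big|\ \|z-x^j\|\le pb_j,\ \|z'-x^j\|\le pb_j\big\}.$$

Continuity of $D^pg$ at $\lim x^j$ implies that $\omega_j\to0$.

Fix $j$ with $\lambda^p\omega_j<\varepsilon$, and let

$$\psi_n(\xi)=g(x^j+\xi e_{(\sigma_j,n)}).$$

For $\xi\le0$, the first direction in (17) gives $\psi_n(\xi)\le g(x^j)$. The vectors $e_{(\sigma_j,n)}$ converge weakly to zero, and $g$ is weakly lower semicontinuous. Hence

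$$\lim_{n\to\infty}\psi_n(\xi)=g(x^j)\qquad\text{for every }\xi\le0.\tag{19}$$

Consider the finite difference

$$\Delta_n=\sum_{l=0}^{p+1}(-1)^l\binom{p+1}{l}\psi_n\big((1-l)b_j\big).$$

It is the difference of two finite differences of order $p$ with step $b_j$. By the mean value theorem for finite differences, each of these equals $b_j^p\psi_n^{(p)}(\xi)$ for some $\xi\in[-pb_j,b_j]$. Thus $|\Delta_n|\le b_j^p\omega_j$.

On the other hand, (19) gives $\Delta_n=\psi_n(b_j)-g(x^j)+o(1)$ as $n\to\infty$. Therefore

$$\limsup_{n\to\infty}\psi_n(b_j)-g(x^j)\le b_j^p\omega_j=\lambda^p\omega_j2^{-j}<\varepsilon2^{-j}.$$

For large $n$, the leaf $(\sigma_j,n)$ satisfies (16) for the pair $(x^j,\sigma_j)$. This contradiction shows that no bad pair exists. □

We can now state the main result.

**Theorem 4.1** *For every integer $k\ge1$, the solution set $S_k$ of $(\mathrm Q_k)$ has the following properties.*

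(i) *It is the set of minimizers of a convex $C^k$ function on $H$.*

(ii) *There are no quasi-convex $C^{k+1}$ functions $g_m:H\to\mathbb R$, $m\ge1$, such that*

$$S_k=\{z\in H\mid g_m(z)\le0,\ \forall m\ge1\}.$$

*In particular, $S_k$ is not the solution set of any program on $H$ that consists of an objective and at most countably many inequality constraints, all given by convex, semi-convex or quasi-convex $C^{k+1}$ functions.*

*Proof* Part (i) is contained in Theorem 3.2.

Suppose that functions as in (ii) exist. Replacing $g_m$ by $\theta\circ g_m$, we may assume that they are nonnegative and that $S_k$ is their common zero set. We may also assume that each function occurs infinitely often in the sequence.

By (9), $K_k\times\{0\}\subset S_k$. For each $m$, apply Lemma 4.1 to $g_m(\cdot,0)$ with $x=0$, $s=s_m$, $\lambda=2^m$ and $\varepsilon=1$. We obtain a tree $t(m)\in N_{s_m}$ such that

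$$g_m(x^m,0)\le2^{-m},\qquad\text{where }x^m=2^m\rho_{t(m)}e_{t(m)}.$$

These trees form a single index $t\in T$. Let $e_t$ be the corresponding unit vector of $\ell^2(T)$.

For every $m$, the vector $(-x^m,e_t)$ belongs to $S_k$. Indeed, $-x^m\in K_k$, so $L_{t'}(-x^m,e_t)\le0$ for $t'\ne t$, while

$$L_t(-x^m,e_t)\le1-2^{-m}V_{t(m)}(x^m)=0.$$

Lemma 2.1 now gives

$$g_m(0,e_t)\le g_m(x^m,0)\le2^{-m}.$$

Since each function occurs infinitely often, they all vanish at $(0,e_t)$. But $L_t(0,e_t)=1$, so $(0,e_t)\notin S_k$. This contradiction proves (ii).

For the last assertion, describe the solution set by the constraints together with the inequality saying that the objective does not exceed its optimal value. □

By the theorem of Azagra and Ferrera (2002), a set with property (ii) cannot exist in a separable Hilbert space. By Theorem 3.3, it cannot be bounded. We do not determine the least density of a Hilbert space containing such a set.

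In a separable space, the order of smoothness is detected by minimizing sequences.

**Theorem 4.2** *For every integer $k\ge1$, the problem $(\mathrm P_k)$ has the same solutions and minimizing sequences as some convex $C^k$ function on $Y$. However, every quasi-convex $C^{k+1}$ function $g$ on $Y$ with $\operatorname{argmin}g=K_k$ has a minimizing sequence $(a_n)$ such that*

$$\|a_n\|=1,\qquad q(a_n)\ge1,\qquad\operatorname{dist}(a_n,K_k)\ge\tfrac13\qquad\text{for all }n.$$

*Proof* The first assertion is part of Theorem 3.2. For the second, apply Lemma 4.1 with $x=0$, $s=\emptyset$, $\lambda=1$ and $\varepsilon=1/n$. Since $\rho_v=1$ at level zero, we obtain $v_n\in N_\emptyset$ such that $a_n=e_{v_n}$ satisfies $g(a_n)\le g(0)+1/n$. Moreover, $q(a_n)\ge V_{v_n}(a_n)=1$. The distance estimate follows because $q$ is $3$-Lipschitz and vanishes on $K_k$. □

*Example 4.1* Enumerate $N$ as $(w_n)$. Following Azagra and Ferrera (2002), put

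$$g(x)=\sum_nc_n\theta(V_{w_n}(x))$$

with sufficiently small $c_n>0$. This is a convex $C^\infty$ function whose set of minimizers is $K_k$. By Theorem 4.2, it has a bounded minimizing sequence that stays away from $K_k$ and is not minimizing for $(\mathrm P_k)$. No other convex $C^{k+1}$ function with the same minimizers avoids this defect.

Finally, we record the consequence for approximation.

**Corollary 4.1** *For every integer $k\ge1$ there is a Lipschitz convex function $G\in C_b^k(\ell^2)$ such that*

$$\sup_{x\in\ell^2}|G(x)-g(x)|=\infty$$

*for every quasi-convex $C^{k+1}$ function $g$ on $\ell^2$.*

*Proof* Identify $Y$ with $\ell^2$ and take $G$ from Theorem 3.1. Since $G(x)\le3\|x\|+10$, its subgradients have norm at most $3$. Hence $G$ is Lipschitz.

If $g$ were at finite uniform distance from $G$, then $|g-q|\le c$ for some $c\ge0$. The function $\tilde g=\theta\circ(g-c)$ would be nonnegative, quasi-convex and $C^{k+1}$, and it would vanish on $K_k$. For $\lambda=2c+1$ and every $v\in N_\emptyset$,

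$$\tilde g(\lambda e_v)\ge\theta(\lambda-2c)=1.$$

This contradicts Lemma 4.1 with $x=0$, $s=\emptyset$ and $\varepsilon=1/2$. □
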